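# Sharp Orders of Hummel-Seebeck Type Methods for Optimality Systems without Semistability

Claude

*Autonomous unpublished manuscript*

**Abstract** The Hummel-Seebeck method for $0\in\Phi(z)+F(z)$ is known to converge cubically near a semistable solution when $\Phi''$ is Lipschitz and the subproblems have small solutions. We determine what remains of this rate for optimality systems that need not be semistable. For smooth programs satisfying the Mangasarian-Fromovitz condition, the local primal order is at least $2$ if every multiplier satisfies the second order sufficient condition, and at least $3/2$ under quadratic growth. Both orders are attained on open sets of starting points. Our main result concerns a class of convex programs with a known nonsmooth objective and one constraint whose derivatives are controlled up to order $\nu\ge3$. We allow every method, with memory and randomization, whose steps are local evaluations or inexact Hummel-Seebeck subproblems with bounded base points and perturbations. The best possible order is exactly $\nu/2$. For $\nu=3$ the Hummel-Seebeck method attains it. For any prescribed finite number of steps, the lower bound also holds on semistable problems.

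**Keywords:** Variational inclusion, semistability, quadratic growth, order of convergence, lower bound.

## 1 Introduction

This paper concerns the limits of the inexact Hummel-Seebeck (iHS) method

$$0\in\Phi(z_k)+\tfrac12\big(\Phi'(z_k)+\Phi'(z_{k+1})\big)(z_{k+1}-z_k)+\omega_k+F(z_{k+1}) \tag{1}$$

for the variational inclusion

$$0\in\Phi(z)+F(z), \tag{2}$$

where $\Phi$ is smooth and $F$ is set-valued. The choice $\omega_k=0$ gives the exact (HS) method of Jean-Alexis [2].

Burnet, Jean-Alexis and Piétrus [1] analysed (1) along the lines of Bonnans [3] and of Izmailov and Solodov [4]. They assume that the solution is semistable, that the subproblems have small solutions, and that $\omega_k$ is suitably small. The convergence is then superquadratic if $\Phi''$ is continuous, and cubic if $\Phi''$ is Lipschitz. Their application is to Karush-Kuhn-Tucker (KKT) systems, where semistability forces the multiplier to be unique. We ask how much of these rates can be kept under weaker optimality conditions.

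For Newton's method, nonunique multipliers can destroy superlinear convergence, which led Wright [5] and Hager [6] to stabilize the subproblems. Anitescu [7] used quadratic models of the constraints and obtained the order $3/2$ under the Mangasarian-Fromovitz condition and quadratic growth. Taylor models of higher degree for the constraints were studied by Doikov and Nesterov [8] and by Nabou and Necoara [9]. When only a strongly convex objective has to be approximated, Taylor models of degree $p$ give the order $p$ [10].

These are all upper estimates of the error. Barriers on the order are known for scalar equations [11] and for memoryless methods for systems [12], and a lower bound containing a term $\log\log(1/\varepsilon)$ is known for unconstrained minimization [13]. We know of no lower bound that matches the exponent $3/2$, or that allows implicit steps such as (1).

Our results are the following.

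- Under the Mangasarian-Fromovitz condition and quadratic growth, the HS method needs no stabilization. Its order is at least $3/2$, and at least $2$ if all multipliers satisfy the second order sufficient condition (Theorem 1). Two polynomial programs show that neither exponent can be raised (Theorem 2).
- On a class of convex programs with one constraint of class $C^\nu$, the optimal order among the methods of Definition 3 is $\nu/2$ (Theorem 3). The two smoothness assumptions of [1] correspond to $\nu=3$ and $\nu=4$. On this class, "superquadratic" must therefore be replaced by $3/2$, and "cubic" by $2$.

The proof of Theorem 3 uses nested hidden perturbations, a device of information-based complexity [14], and Yao's averaging argument [15]. It has two further ingredients. One is a convex objective that turns a change of the constraint into a displacement of about its square root, at every scale. The other is a comparison argument showing that an implicit step cannot discover a hidden scale.

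Section 2 collects definitions and two lemmas. Section 3 treats the HS method. Section 4 proves the lower bound and applies it to nondegenerate programs. Norms are Euclidean, and $N_Y$ is the normal cone map of a convex set $Y$.

## 2 Definitions and Preliminary Results

**Definition 1** *A sequence $x_k\to\bar x$ has* exact order *$p$ if $\|x_{k+1}-\bar x\|/\|x_k-\bar x\|^p$ has a finite positive limit.*

**Definition 2** ([3]) *A solution $\bar z$ of (2) is* semistable *if there are $c_1,c_2>0$ such that $\delta\in\Phi(z)+F(z)$ and $\|z-\bar z\|\le c_1$ imply $\|z-\bar z\|\le c_2\|\delta\|$.*

In Sections 2 and 3 we consider the program

$$\text{minimize } h(x)\quad\text{subject to}\quad f(x)=0,\quad g(x)\le0, \tag{3}$$

whose data have locally Lipschitz third derivatives. Put $c=(f,g)$, $Y=\mathbb R^l\times\mathbb R^m_+$, $Y^\circ=\{0\}\times\mathbb R^m_-$ and $L(x,y)=h(x)+\langle y,c(x)\rangle$. The KKT system is (2) with

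$$z=(x,y),\qquad \Phi(z)=\big(\nabla_xL(x,y),-c(x)\big),\qquad F(z)=\{0\}\times N_Y(y).$$

Let $\bar x$ be a stationary point and $\Lambda\neq\emptyset$ its set of multipliers. The critical cone $\mathcal C$ consists of the $\xi$ with $h'(\bar x)\xi\le0$, $f'(\bar x)\xi=0$, and $g_i'(\bar x)\xi\le0$ for all active $i$. We use three assumptions.

**(A1)** (Mangasarian-Fromovitz) If $y\in Y$ vanishes on the inactive constraints and $c'(\bar x)^Ty=0$, then $y=0$.

**(A2)** For each $\xi\in\mathcal C\setminus\{0\}$, one has $\nabla^2_{xx}L(\bar x,y)[\xi,\xi]>0$ for *some* $y\in\Lambda$.

**(A3)** For each $\xi\in\mathcal C\setminus\{0\}$, the same inequality holds for *every* $y\in\Lambda$.

Under (A1), the set $\Lambda$ is compact, and (A2) is equivalent to quadratic growth: for some $\gamma>0$, one has $h(x)\ge h(\bar x)+\gamma\|x-\bar x\|^2$ at all feasible $x$ near $\bar x$. See [16].

We also need Robinson's stability theorem [17]. Suppose that $G(x,u)$ and $\partial_uG(x,u)$ are continuous, and that the system $G(\bar x,u)\in Y^\circ$ is feasible and satisfies (A1) at $u=\bar x$. Then, for $(x,u)$ near $(\bar x,\bar x)$,

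$$\operatorname{dist}\big(u,\{u':G(x,u')\in Y^\circ\}\big)=O\big(\operatorname{dist}(G(x,u),Y^\circ)\big), \tag{4}$$

and (A1) persists at the nearby feasible points.

The first lemma shows that the HS subproblem is again an optimality system. For a function $\varphi$ and a base point $x$, write $d=u-x$ and

$$H_x\varphi(u)=\varphi(x)+\tfrac12\big(\varphi'(x)+\varphi'(u)\big)d,$$

$$D_x\varphi(u)=\tfrac12\big(\varphi(x)+\varphi'(x)d+\tfrac12\varphi''(x)[d,d]-\varphi(u)\big).$$

By Taylor's formula, $H_x\varphi-\varphi$ and $D_x\varphi$ are $O(\|d\|^3)$, and their gradients are $O(\|d\|^2)$. If $\varphi$ is a polynomial of degree at most three with cubic part $\varphi_3$, then

$$H_x\varphi(u)=\varphi(u)+\tfrac12\varphi_3(d),\qquad D_x\varphi(u)=-\tfrac12\varphi_3(d). \tag{5}$$

**Lemma 1** *The pair $(u,y')$ solves the HS subproblem based at $(x,y)$ if and only if it is a KKT pair of*

$$\text{minimize } \tilde h(u):=H_xh(u)+D_x[L(\cdot,y)](u)\quad\text{subject to}\quad H_xc(u)\in Y^\circ. \tag{6}$$

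**Proof:** The second block of (1) is $H_xc(u)\in N_Y(y')$. The Lagrangian of (6) is $H_x[L(\cdot,y')]+D_x[L(\cdot,y)]$. Its gradient at $u$ equals

$$\nabla_xL(x,y)+\tfrac12\big(\nabla_{xx}^2L(x,y)+\nabla_{xx}^2L(u,y')\big)d+\tfrac12\big(c'(x)+c'(u)\big)^T(y'-y),$$

which is the first block. $\square$

The next estimates are of a classical kind [7,16,18]. We include the short proof.

**Lemma 2** *Assume (A2) and let $B>0$. There is $\kappa>0$ such that, for $x$ near $\bar x$ and $\|y\|\le B$, the relations*

$$\nabla_xL(x,y)=a,\qquad c(x)+b\in N_Y(y)$$

*imply $\|x-\bar x\|\le\kappa(\|a\|+\|b\|^{1/2})$. Under (A3), $\|b\|^{1/2}$ can be replaced by $\|b\|$.*

**Proof:** If either assertion fails, there are such $(x_j,y_j,a_j,b_j)$ with $0<t_j:=\|x_j-\bar x\|\to0$, $a_j=o(t_j)$ and $b_j=o(t_j)$. If the first fails, we may take $b_j=o(t_j^2)$.

Pass to a subsequence with $y_j\to\bar y\in\Lambda$ and $(x_j-\bar x)/t_j\to\xi\ne0$. We may assume that the set $J$, formed by the equality indices and the support of $y_j$, is constant. We have $c_i(x_j)\le-b_{j,i}$, with equality for $i\in J$. Hence $c_i'(\bar x)\xi\le0$ for active $i$, with equality for $i\in J$. As $\bar y$ is supported in $J$, we get $h'(\bar x)\xi=0$. Thus $\xi\in\mathcal C$ and $\langle\nabla_xL(\bar x,y_j),\xi\rangle=0$. It follows that

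$$o(t_j)=\langle a_j,\xi\rangle=t_j\nabla^2_{xx}L(\bar x,\bar y)[\xi,\xi]+o(t_j).$$

So $\nabla^2_{xx}L(\bar x,\bar y)[\xi,\xi]=0$, which is impossible under (A3).

Now let $b_j=o(t_j^2)$. Then $h(x_j)=L(x_j,\bar y)+\langle\bar y,b_j\rangle=h(\bar x)+o(t_j^2)$. For every $y\in\Lambda$,

$$L(x_j,y)\le h(x_j)-\langle y,b_j\rangle=L(\bar x,y)+o(t_j^2).$$

Hence $\nabla^2_{xx}L(\bar x,y)[\xi,\xi]\le0$ for all $y\in\Lambda$, contradicting (A2). $\square$

## 3 Exact Orders for the HS Method

Given Lemma 1, part (i) below follows from a perturbation argument of the type used in [7]. Part (iii) recovers the conclusion of [1] for (3). We include it because the required assumption (H1) of [1], that the subproblem has a solution tending to $\bar z$ as the base point does, is not verified there.

**Theorem 1** *Assume (A1) and (A2), and let $B>0$. There is $K>0$ such that the following holds for every small $\varepsilon>0$. If $\|x_0-\bar x\|\le\varepsilon$ and $\|y_0\|\le B$, then at each step the HS subproblem has a solution with $\|x_{k+1}-x_k\|\le2\varepsilon$. For any choice of such solutions, $e_k=\|x_k-\bar x\|$ tends to $0$, and:*

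*(i) $e_{k+1}\le Ke_k^{3/2}$.*

*(ii) If (A3) holds, then $e_{k+1}\le Ke_k^2$.*

*(iii) If $\Lambda=\{\bar y\}$, then (H1) holds at $\bar z=(\bar x,\bar y)$, $z_k\to\bar z$, and $\|z_{k+1}-\bar z\|=O(\|z_k-\bar z\|^3)$.*

**Proof:** Enlarge $B$ so that $B\ge1+\max_{y\in\Lambda}\|y\|$. Take a base point $(x,y)$ with $\|y\|\le B$, and put $e=\|x-\bar x\|\le\varepsilon$.

*Multipliers.* For KKT pairs $(u,y')$ of (6),

$$\operatorname{dist}(y',\Lambda)\to0\quad\text{as } x,u\to\bar x,\ \text{uniformly in } y. \tag{7}$$

Indeed, if a sequence of such $y'$ were unbounded, dividing the stationarity equation by $\|y'\|$ would contradict (A1) in the limit. Every cluster point of a bounded sequence lies in $\Lambda$. In particular, the bound $\|y\|\le B$ passes from one step to the next.

*Rate.* A KKT pair with $\|d\|\le2\varepsilon$ satisfies the relations of Lemma 2 with $a=O(\|d\|^2)$ and $b=O(\|d\|^3)$. Thus $e':=\|u-\bar x\|$ is $O(\|d\|^{3/2})$, and it is $O(\|d\|^2)$ under (A3). For small $\varepsilon$ this gives $e'\le\|d\|/3\le(e+e')/3$. Hence $e'\le e/2$ and $\|d\|\le3e/2$, which proves (i), (ii) and the convergence.

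*Existence.* If $e=0$, any pair $(\bar x,y')$ with $y'\in\Lambda$ is a solution. Let $e>0$. By (4) with $G(x,u)=H_xc(u)$, problem (6) has a feasible point $u_0=\bar x+O(e^3)$, and $\tilde h(u_0)\le h(\bar x)+O(e^3)$.

If $u$ is feasible for (6) and $\|u-\bar x\|=e$, then (4) with $G(x,u)=c(u)$ gives a feasible point of (3) within $O(e^3)$ of $u$. Quadratic growth yields

$$\tilde h(u)\ge h(\bar x)+\gamma e^2-O(e^3)>\tilde h(u_0).$$

The minimum of (6) over the ball $\|u-\bar x\|\le e$ is therefore attained in the interior. Since (A1) persists, the minimizer is a KKT point of (6), and $\|u-x\|\le2e$.

If $\Lambda=\{\bar y\}$, this construction and (7) give (H1) and $z_k\to\bar z$. A unique multiplier and the second order sufficient condition imply semistability [3]. By [1, Proposition 1], an HS sequence converging to a semistable solution obeys the cubic estimate when $\Phi''$ is locally Lipschitz. $\square$

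We now show that (i) and (ii) are sharp. In both programs below, $x=(s,t)$ and $\bar x=0$. Assumption (A1) holds, $\mathcal C=\{t=0\}$, and $\Lambda=\{(\mu_1,\mu_2)\ge0:\mu_1+\mu_2=1\}$. In the first, $s\in\mathbb R$:

$$\text{minimize } t\quad\text{subject to}\quad s^2\le t,\quad -s^3\le t. \tag{8}$$

It satisfies (A2). In the second, $s\in\mathbb R^2$:

$$\text{minimize } t\quad\text{subject to}\quad \tfrac12s^TA_1s+C(s)\le t,\quad \tfrac12s^TA_2s-C(s)\le t, \tag{9}$$

where

$$C(a,b)=\frac{a^3+b^3}3,\qquad A_1=\begin{pmatrix}17&4\\4&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&4\\4&17\end{pmatrix}.$$

Both matrices are positive definite, so (9) is convex near $0$ and satisfies (A3). Define the open cones

$$S_1=\{r(-1,\rho):r>0,\ |\rho|<\tfrac13\},\qquad S_2=\{r(-\rho,1):r>0,\ |\rho|<\tfrac13\}.$$

**Theorem 2** *Fix $B>0$, let $\varepsilon$ be small enough, and consider any sequence described in Theorem 1. Write $y_0=(\mu_1,\mu_2)$.*

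*(i) For (8), if $s_0>0$ and $\mu_2<1$, then $(x_k)$ has exact order $3/2$.*

*(ii) For (9), if $s_0\in S_1$ and $\mu_1<\mu_2$, then $(x_k)$ has exact order $2$, and $y_1,y_2,\dots$ alternate between $(1,0)$ and $(0,1)$.*

**Proof:** Denote the current iterate by $(s,t,\mu)$ and the next by $(u,t',\mu')$, and put $d=u-s$. Stationarity in $t'$ gives $\mu_1'+\mu_2'=1$. The subproblem does not depend on $t$, so Theorem 1 may be applied with $t=0$. It gives $u=O(|s|^{3/2})$ for (8) and $u=O(\|s\|^2)$ for (9).

(i) Suppose that $s>0$ and $\mu_2<1$. By (5), the first constraint function of (6) minus the second is

$$P(u)=u^2+u^3+\tfrac12d^3.$$

Stationarity in $u$ reads

$$\mu_1'\big(2u+3u^2+\tfrac32d^2\big)=3u^2+\tfrac32(1-\mu_2)d^2. \tag{10}$$

The right side is positive, so $\mu_1'>0$ and therefore $P(u)\ge0$. Since $d=-s(1+o(1))$, we get $u^2\ge\frac12s^3(1+o(1))$. The bracket on the left of (10) is positive, and this now forces $u>0$.

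If $\mu_1'=1$, then (10) gives $u=O(s^2)$, a contradiction. So both multipliers are positive, $P(u)=0$ and $t'=u^2$. Thus $u=2^{-1/2}s^{3/2}(1+o(1))$ and $\mu'_2<1$. By induction, $\|x_{k+1}\|/\|x_k\|^{3/2}\to2^{-1/2}$.

(ii) Let $s=r(-1,\rho)\in S_1$ and $m=\frac12(1-\mu_1+\mu_2)\ge\frac12$. The first constraint function of (6) minus the second is

$$\tfrac12u^T(A_1-A_2)u+2C(u)+C(d)=-C(s)+O(r^4)>0.$$

Hence $\mu'=(1,0)$, and stationarity reads $A_1u+\nabla C(u)+m\nabla C(d)=0$. Therefore

$$u=mr^2\big(-(1-4\rho^2),\ 4-17\rho^2\big)+O(r^3)=r'(-\rho',1),$$

where

$$r'=m(4-17\rho^2)r^2+O(r^3),\qquad \rho'=\Gamma(\rho)+O(r),\qquad \Gamma(\rho)=\frac{1-4\rho^2}{4-17\rho^2}. \tag{11}$$

On $[-\frac13,\frac13]$ we have $\frac14\le\Gamma\le\frac5{19}<\frac13$ and $|\Gamma'|=2|\rho|/(4-17\rho^2)^2<\frac16$. In particular $u\in S_2$.

If $s=r(-\rho,1)\in S_2$, then $C(s)>0$, and the same reasoning gives $\mu'=(0,1)$. Stationarity becomes $A_2u-\nabla C(u)-m\nabla C(d)=0$, now with $m=\frac12(1+\mu_1-\mu_2)$. When $m\ge\frac12$ we obtain $u=r'(-1,\rho')\in S_1$, and (11) holds again.

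The cones and the multipliers thus alternate, and $m=1$ after the first step. Since $\Gamma$ is a contraction and $r_k\to0$, the numbers $\rho_k$ tend to its fixed point $\rho_*$. Also $t_{k+1}=O(r_k^3)=o(r_{k+1})$. Consequently

$$\frac{\|x_{k+1}\|}{\|x_k\|^2}\to\frac{4-17\rho_*^2}{\sqrt{1+\rho_*^2}}>0.\qquad\square$$

## 4 A Lower Bound for the iHS Method and Its Extensions

Theorem 2 concerns one method. We now allow perturbations, memory, higher derivatives and random choices.

Fix an integer $\nu\ge3$ and put $\eta=1/20$. Let $\mathcal P_\nu$ be the class of programs

$$\text{minimize }\Psi(s,b)\quad\text{subject to}\quad g(s)\le b,\qquad (s,b)\in\mathbb R^2, \tag{12}$$

with the following properties:

- $\Psi:\mathbb R^2\to\mathbb R$ is convex, and all its subgradients lie in $[-1,1]\times[1,2]$.
- $g(s)=\frac12s^2+\psi(s)$, where $\psi\in C^\nu$ vanishes outside $[-1,1]$ and $|\psi^{(i)}|\le\eta$ for $0\le i\le\nu$.

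These programs are convex and satisfy Slater's condition. Their optimality system is the monotone inclusion (2) with $z=(s,b,\mu)$ and

$$\Phi(z)=\big(\mu g'(s),\,-\mu,\,b-g(s)\big),\qquad F(z)=\partial\Psi(s,b)\times N_{\mathbb R_+}(\mu). \tag{13}$$

Thus $\Phi''$ is continuous, and for $\nu\ge4$ it is Lipschitz on bounded sets, uniformly over the class.

Problem (12) amounts to minimizing $\phi(s)=\Psi(s,g(s))$. The function $\Psi(s,b)-b$ is convex and nondecreasing in $b$, so $\phi-g$ is convex. Hence $\phi$ has a unique minimizer $\bar s$, and

$$\phi(s)\ge\phi(\bar s)+\tfrac14(s-\bar s)^2\quad\text{for all } s. \tag{14}$$

Optimality gives $|g'(\bar s)|\le1$, and so $|\bar s|\le1$.

**Definition 3** *An* admissible method *knows $\Psi$ but not $g$. At each step $k=1,2,\dots$, using all earlier answers in any way, it makes one of two requests.*

*(E) It names a point $s_k\in\mathbb R$.*

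*(S) It names a base point $(s,b,\mu)$ with $s\in\{s_1,\dots,s_{k-1}\}$ and $|s|,|\mu|\le3$, and a perturbation $\omega$ with $\|\omega\|\le\frac12$. It receives the solution set of the corresponding subproblem (1), and $s_k$ is the first coordinate of these solutions.*

*In both cases it also receives $g(s_k)$ and all derivatives of $g$ that exist at $s_k$. A* randomized *admissible method is a random choice of such a method for which the $s_k$ are random variables on each problem.*

A proposed approximation of $\bar s$ is counted as a request (E). The perturbation has to be chosen from known information, since a suitable $\omega$ depending on the unknown solution would make that solution the next iterate. The next lemma shows that (S) is well defined.

**Lemma 3** *For a problem in $\mathcal P_\nu$, the subproblem in (S) is solvable. All its solutions have the same first coordinate, namely the minimizer of the strongly convex function*

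$$\tilde\phi(u)=\Psi\big(u,H_sg(u)-\omega_3\big)+\omega_2H_sg(u)+\mu D_sg(u)+\omega_1u. \tag{15}$$

**Proof:** By the computation of Lemma 1, a triple $(u,v,\pi)$ is a solution if and only if

$$0\in\big(\pi(H_sg)'(u)+\mu(D_sg)'(u)+\omega_1,\ \omega_2-\pi\big)+\partial\Psi(u,v),$$

$$0\in v-H_sg(u)+\omega_3+N_{\mathbb R_+}(\pi).$$

The first line forces $\pi\ge\frac12$, so the second says $v=H_sg(u)-\omega_3$. By the chain rule for a finite convex function composed with a smooth map [19, Theorem 10.6], a suitable $\pi$ exists exactly when $0\in\partial\tilde\phi(u)$. Moreover,

$$(H_sg)''(u)=g''(u)+\tfrac12\psi'''(u)(u-s)\ge1-3\eta,\qquad |(D_sg)''|\le\eta.$$

Since $\Psi(u,v)-v$ is convex and nondecreasing in $v$, the function $\tilde\phi$ is the sum of a convex function and $(1+\omega_2)H_sg+\mu D_sg$. The latter has second derivative at least $\frac12(1-3\eta)-3\eta>\frac14$. $\square$

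The following theorem is our main result.

**Theorem 3** *Let $\nu\ge3$ be an integer and write $e_k=|s_k-\bar s|$.*

*(i) There is a deterministic admissible method with $e_1\le1$ and $e_{k+1}\le\frac45e_k^{\nu/2}$ on every problem of $\mathcal P_\nu$. For $\nu=3$, the HS method started at $(0,0,1)$ is such a method.*

*(ii) There is a constant $C_\nu$ with the following property. For each $N\in\{1,2,\dots\}\cup\{\infty\}$ there is a function $\Psi$ such that, for every randomized admissible method, some problem of $\mathcal P_\nu$ with this objective satisfies, with probability at least $2/3$,*

$$e_k\ge\exp\big(-C_\nu(\nu/2)^k\big)\quad\text{for all integers } 1\le k\le N. \tag{16}$$

*This problem has a unique primal-dual solution. If $N$ is finite, then $\Psi$ is polyhedral, $g\in C^\infty$, and the solution is semistable with an absolute constant $c_2$.*

**Proof of (i):** Start with $s_1=0$. Let $T_k$ be the Taylor polynomial of $g$ of degree $\nu-1$ at $s_k$, and let $s_{k+1}$ minimize

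$$\phi_k(u)=\Psi\Big(u,\,T_k(u)+\frac{\eta}{\nu!}|u-s_k|^\nu\Big).$$

We have $\phi(u)\le\phi_k(u)\le\phi(u)+\frac{4\eta}{\nu!}|u-s_k|^\nu$. Comparing $s_{k+1}$ with $\bar s$ and using (14) gives $\frac14e_{k+1}^2\le\frac{4\eta}{\nu!}e_k^\nu$, which suffices.

For the HS method, $\omega=0$ and every multiplier lies in $[1,2]$. Both $|H_sg-g|$ and $|D_sg|$ are at most $\frac\eta{12}|u-s|^3$. Hence $|\tilde\phi(u)-\phi(u)|\le|u-s|^3/60$. Let $e=|s-\bar s|\le1$. If $e=0$, then $\bar s$ is a local, hence global, minimizer of $\tilde\phi$. Otherwise, for $|u-\bar s|\le e$,

$$\tilde\phi(u)-\tilde\phi(\bar s)\ge\tfrac14(u-\bar s)^2-\tfrac{9}{60}e^3.$$

The right side is positive at $u=\bar s\pm e$. By convexity the minimizer lies between these two points, and it satisfies $(u-\bar s)^2\le\frac35e^3\le(\frac45)^2e^3$. The iterates stay in $[-2,2]$, so the requests are admissible. $\square$

**Proof of (ii):** *Step 1. Scales.* Fix $\chi\in C^\infty(\mathbb R)$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $M=\max_{0\le i\le\nu}\|\chi^{(i)}\|_\infty\ge1$. Put $r_0=1$ and, for $j\ge1$,

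$$Q_j=4^j,\qquad\theta_j=\frac{2^{-j}}{Q_1\cdots Q_j},\qquad\beta_j=\frac{\eta\,2^{-j}r_{j-1}^\nu}{3MQ_j},\qquad r_j=\frac{\sqrt{\theta_j\beta_j}}{4Q_j}.$$

Then $4Q_jr_j\le r_{j-1}/4$. For $j\ge2$ we also have $3Q_j\beta_j\le2^{-j}r_{j-1}^2\le2^{-j}\beta_{j-1}$. Summation gives

$$\sum_{i>j}3Q_ir_i\le\frac{r_j}4\quad(j\ge0),\qquad\sum_{i>j}3Q_i\beta_i\le\beta_j\quad(j\ge1). \tag{17}$$

Furthermore $\log(1/r_j)=\frac\nu2\log(1/r_{j-1})+O(j^2)$, with a constant depending only on $\nu$. As $\sum_j j^2(2/\nu)^j$ converges, there is $C_\nu$ such that

$$\tfrac34r_k\ge\exp\big(-C_\nu(\nu/2)^k\big)\quad\text{for all } k. \tag{18}$$

*Step 2. The constraints.* A *word* is a finite or infinite sequence $w$ with $w_j\in\{1,\dots,Q_j\}$. Its length is $|w|$, and $w|j$ is its prefix of length $j$. Put

$$p_w=\sum_j3w_jr_j,\qquad q_w=\sum_j3w_j\beta_j.$$

For $|w|=j<\infty$, define

$$I_w=[p_w-r_j,\,p_w+r_j],\qquad J_w=(p_w-r_j/2,\,p_w+r_j/2).$$

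The intervals $I_{wi}$ of the one-letter extensions of $w$ are pairwise disjoint and contained in $J_w$. Define $g_w(s)=\frac12s^2+\psi_w(s)$, where

$$\psi_w(s)=\sum_{j=1}^{|w|}3w_j\beta_j\,\chi\Big(\frac{s-p_{w|(j-1)}}{r_{j-1}}\Big).$$

The $j$th term is supported in $I_{w|(j-1)}$ and constant on $J_{w|(j-1)}$. Its derivatives of orders $0,\dots,\nu$ are bounded by $\eta2^{-j}$. So every $g_w$ is allowed in $\mathcal P_\nu$.

Let $W$ be the set of words of length $N$. For $\alpha\in W$, (17) gives

$$0\le p_\alpha-p_{\alpha|j}\le r_j/4\quad(j\ge0),\qquad0\le q_\alpha-q_{\alpha|j}\le\beta_j\quad(j\ge1). \tag{19}$$

Each term of $\psi_\alpha$ is therefore constant near $p_\alpha$, and

$$b_\alpha:=g_\alpha(p_\alpha)=\tfrac12p_\alpha^2+q_\alpha,\qquad g_\alpha'(p_\alpha)=p_\alpha. \tag{20}$$

*Step 3. The objective.* Consider the convex function

$$V(q)=q+\sum_{j=1}^N\ \sum_{|w|=j}\theta_j\max\{0,\,q-q_w-2\beta_j\}.$$

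The weights sum to at most $1$, so the slopes of $V$ lie in $[1,2]$. By (17), the numbers $q_w$ with $|w|=j$ are at least $3\beta_j$ apart. With (19), this shows that no $q_\alpha$, $\alpha\in W$, is one of the kinks $q_w+2\beta_j$. Thus $\lambda_\alpha=V'(q_\alpha)$ exists and can be computed term by term. Set

$$\ell_\alpha(s,b)=V(q_\alpha)+\lambda_\alpha\big(b-q_\alpha-p_\alpha s+\tfrac12p_\alpha^2\big),\qquad\Psi=\sup_{\alpha\in W}\ell_\alpha.$$

Since $0\le p_\alpha\le\frac14$, the function $\Psi$ is allowed in $\mathcal P_\nu$.

We claim that $\ell_\alpha$ is the only piece active at $(p_\alpha,b_\alpha)$. Let $\alpha'\in W$ first differ from $\alpha$ at position $j$. Of their two prefixes of length $j$, let $w$ be the one with the smaller last letter. By (19), the kink $q_w+2\beta_j$ lies between $q_\alpha$ and $q_{\alpha'}$, at distance at least $\beta_j$ from each. All other terms of $V$ are convex, so

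$$V(q_\alpha)-V(q_{\alpha'})-\lambda_{\alpha'}(q_\alpha-q_{\alpha'})\ge\theta_j\beta_j=16Q_j^2r_j^2.$$

Also $|p_\alpha-p_{\alpha'}|\le3Q_jr_j$. Hence

$$\begin{aligned}\ell_{\alpha'}(p_\alpha,b_\alpha)&=V(q_{\alpha'})+\lambda_{\alpha'}(q_\alpha-q_{\alpha'})+\tfrac12\lambda_{\alpha'}(p_\alpha-p_{\alpha'})^2\\&\le V(q_\alpha)-7Q_j^2r_j^2<\ell_\alpha(p_\alpha,b_\alpha),\end{aligned}$$

which proves the claim.

The set $W$ is compact in the product topology. The coefficients of $\ell_\alpha$ are continuous in $\alpha$, because the derivative of a convex function is continuous on the set where it exists. The subdifferential of $\Psi$ is therefore the convex hull of the active gradients, and

$$\partial\Psi(p_\alpha,b_\alpha)=\{(-\lambda_\alpha p_\alpha,\lambda_\alpha)\}.$$

By (13) and (20), the point $(p_\alpha,b_\alpha,\lambda_\alpha)$ solves the optimality system for $(\Psi,g_\alpha)$. The primal solution is unique by (14), and the second row of the system determines the multiplier.

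If $N$ is finite, $F$ is single-valued and constant near this point. There $\Phi'$ has entries bounded by $2$ and determinant $\lambda_\alpha\ge1$. This gives semistability with an absolute constant $c_2$.

*Step 4. What one request can reveal.* Fix a deterministic admissible method. Call $\alpha\in W$ *$k$-good* if the run on $g_\alpha$ satisfies $s_i\notin I_{\alpha|i}$ for $1\le i\le k$. Every word is $0$-good. We prove two facts.

*(a) If $\alpha$ is $k$-good and $\alpha'|k=\alpha|k$, then the two runs have the same first $k$ requests and answers. In particular, $\alpha'$ is $k$-good.*

The functions $g_\alpha$ and $g_{\alpha'}$ coincide on the open set $\mathbb R\setminus I_{\alpha|k}$, which contains $s_1,\dots,s_k$. We argue by induction on the step $i\le k$. The requests agree because the earlier answers agree. For (E), the answers then agree too. For (S), whether a triple with first coordinate $s_i$ solves the subproblem depends only on $g,g',g''$ at the base point and at $s_i$. So the two subproblems have the same solutions with first coordinate $s_i$. By Lemma 3, neither has any other solution.

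*(b) Let $k\le N$, and let $w$ be the prefix of length $k-1$ of a $(k-1)$-good word. For all but at most one value of $\alpha_k$, every $\alpha\in W$ extending $w$ is $k$-good.*

By (a), the $k$th request is the same for all extensions of $w$. Let $u^*$ be the point that this request would produce for the truncated constraint $g_w$. It does not depend on $\alpha_k$, and it lies in at most one of the disjoint intervals $I_{wi}$. It suffices to prove

$$u^*\notin I_{\alpha|k}\ \Longrightarrow\ s_k\notin I_{\alpha|k}. \tag{21}$$

For (E), this holds because $s_k=u^*$. For (S), the first coordinate $s$ of the base point is an earlier $s_i$, so $s\notin I_w$. The difference $g_\alpha-g_w$ thus vanishes near $s$, and it is constant on the open set $U=J_w\setminus I_{\alpha|k}$.

Now $H_sg(u)$ involves $g'(u)$ but not $g(u)$. Hence $H_sg_\alpha=H_sg_w$ on $U$, while $D_sg_\alpha-D_sg_w$ is constant there. The two strongly convex functions $\tilde\phi_\alpha$ and $\tilde\phi_w$ given by (15) therefore differ by a constant on $U$.

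The set $U$ contains an interval adjacent to each end of $I_{\alpha|k}$. If the minimizer $u^*$ of $\tilde\phi_w$ lies to the right of $I_{\alpha|k}$, then $\tilde\phi_w$ is strictly decreasing just to the right of $I_{\alpha|k}$. So is $\tilde\phi_\alpha$, and by convexity its minimizer $s_k$ lies to the right of $I_{\alpha|k}$. The left side is symmetric. This proves (21).

*Step 5. Conclusion.* Choose the letters of $\alpha$ independently and uniformly. By (a) and (b), $\alpha$ is $k$-good for every integer $k\le N$ with probability at least $1-\sum_k1/Q_k\ge2/3$.

This holds for each deterministic method. For a randomized method, Fubini's theorem gives a fixed $\alpha$ for which the same event has probability at least $2/3$ over the choices of the method. On this event, (19) gives $|s_k-p_\alpha|\ge\frac34r_k$. Since $\bar s=p_\alpha$, (16) follows from (18). $\square$

By Theorem 3, the worst-case number of steps needed to locate $\bar s$ within $\varepsilon$ on $\mathcal P_\nu$ is

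$$\frac{\log\log(1/\varepsilon)}{\log(\nu/2)}+O_\nu(1)\qquad(\varepsilon\to0).$$

With $N=\infty$, the obstruction persists at every step on a single problem. Hence semistability in [1] cannot be replaced by monotonicity, quadratic growth, uniqueness of the primal-dual solution and solvability of the subproblems, even taken together. For $\nu=3$, Theorem 3 also shows that the exponent $3/2$ obtained from quadratic models of the constraints, as in [7], is optimal on this class.

For $\nu\ge4$, the optimal method in (i) uses derivatives of $g$ beyond the second. The best order for methods that see only $\Phi$ and $\Phi'$ lies between $3/2$ and $\nu/2$, and we do not determine it.

Finally, we return to programs of the form (3). For finite $N$, the problem constructed above can be written as

$$\text{minimize } t\quad\text{subject to}\quad g_\alpha(s)\le b,\qquad\ell_{\alpha'}(s,b)\le t\quad(\alpha'\in W).$$

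This is a linear program in three variables with one additional smooth convex constraint. By Lemma 1, its HS iterates agree with those of (13) in the variables $(s,b,\mu)$. At the solution exactly two constraints are active, their gradients are independent, both multipliers lie in $[1,2]$, and the second order sufficient condition holds.

Take $\nu=4$. The cubic theorem of [1] applies to each of the corresponding inclusions (13), with $c_2$ and the local Lipschitz constant of $\Phi''$ bounded independently of $N$. Yet for every admissible method, one of them obeys the quadratic lower bound (16) during $N$ steps, with probability at least $2/3$. The dependence of the cubic estimate on the semistability radius $c_1$ therefore cannot be removed by any admissible choice of the perturbations.

## References

1. S. Burnet, C. Jean-Alexis, and A. Piétrus, "Exact and inexact Hummel-Seebeck type method for variational inclusions," *Advances in Analysis*, vol. 2, 2017.
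2. C. Jean-Alexis, "A cubic method without second order derivative for solving variational inclusions," *C. R. Acad. Bulgare Sci.*, vol. 59, pp. 1213–1218, 2006.
3. J. F. Bonnans, "Local analysis of Newton-type methods for variational inequalities and nonlinear programming," *Appl. Math. Optim.*, vol. 29, pp. 161–186, 1994.
4. A. Izmailov and M. Solodov, "Inexact Josephy-Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization," *Comput. Optim. Appl.*, vol. 46, pp. 347–368, 2010.
5. S. J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution," *Comput. Optim. Appl.*, vol. 11, pp. 253–275, 1998.
6. W. W. Hager, "Stabilized sequential quadratic programming," *Comput. Optim. Appl.*, vol. 12, pp. 253–273, 1999.
7. M. Anitescu, "A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming," *SIAM J. Optim.*, vol. 12, pp. 949–978, 2002.
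8. N. Doikov and Yu. Nesterov, "Optimization methods for fully composite problems," arXiv:2103.12632, 2021.
9. Y. Nabou and I. Necoara, "Moving higher-order Taylor approximations method for smooth constrained minimization problems," arXiv:2402.15022, 2024.
10. N. Doikov and Yu. Nesterov, "Local convergence of tensor methods," *Math. Program.*, vol. 193, pp. 315–336, 2022.
11. R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numer. Math.*, vol. 20, pp. 327–341, 1973.
12. R. A. Castro Marín, "Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations," arXiv:2611.08801, 2026.
13. Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Program.*, vol. 178, pp. 327–360, 2019.
14. A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
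15. A. C. Yao, "Probabilistic computations: toward a unified measure of complexity," *Proc. 18th FOCS*, pp. 222–227, 1977.
16. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems.* Springer, 2000.
17. S. M. Robinson, "Stability theory for systems of inequalities, part II: differentiable nonlinear systems," *SIAM J. Numer. Anal.*, vol. 13, pp. 497–513, 1976.
18. S. M. Robinson, "Generalized equations and their solutions, part II: applications to nonlinear programming," *Math. Programming Stud.*, vol. 19, pp. 200–221, 1982.
19. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis.* Springer, 1998.
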